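\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mech}{Mechanism}
\newtheorem{attack}{Attack}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Implementing Real-Valued Mechanisms with Inexact Arithmetic:\\
From Numerical Stability to Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) mechanisms are proved private over the real numbers and then run in floating point, where rounding errors depend on the data and can reveal it. The known repairs rebuild a particular mechanism exactly, as Ilvento did for the exponential mechanism, or assume that small errors have small effects. They do not cover a general mechanism that thresholds, ranks or branches on the result of a numerical computation.

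We give one repair for every mechanism definable from arithmetic, $\exp$, $\log$ and comparisons, continuous or not. It treats the numerical code as a black box and asks only that the code be \emph{stable}, in a sense weaker than backward stability. One call to the code yields an implementation with the same $\varepsilon$ and $\delta$ as the real-valued mechanism, including $\delta=0$. We also determine how accurate the code must be. For $\ell$-bit outputs and an allowed increase $\delta'\ge 0$ in $\delta$, the answer is $\log\Gamma+\min\{\ell,\log(1/\delta')\}$ bits up to additive logarithmic terms, where $\Gamma$ counts the pieces into which the mechanism cuts axis-parallel slices of its input space. This is polynomial in the running time of the real-valued program, and no black-box method can use less.

The method adds a tiny uniform dither to the data. A topological inequality shows that the dithered input is almost never close enough to a decision boundary for any rounding error, even a malicious one, to matter. Without a stability hypothesis, a general polynomial-time implementation of rational programs exists if and only if $\mathsf{PosSLP}\in\mathsf{BPP}$.
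\end{abstract}

\section{Introduction}
A proof of differential privacy \cite{DMNS} is usually a statement about a function of real numbers. The program that a curator runs computes a slightly different function, and the difference depends on the private data. Mironov \cite{Mironov} showed that this can destroy the guarantee of the Laplace mechanism. Ilvento \cite{Ilvento} showed the same for the exponential mechanism, which releases no floating point number at all. She repaired it by moving to base 2, where every step of the sampler can be exact. Her case for exactness is that the privacy lost to inexact arithmetic is hard to characterize, and her guarantee assumes that the utility function has low sensitivity \emph{as implemented}.

That assumption leaves the numerical problem inside the utility function. Suppose an analyst wants to know how many singular values of a data matrix exceed a threshold. Changing one row changes this count by at most one. But the count comes from a library routine whose errors depend on every row, and which may push many singular values across the threshold at once. What numerical analysis guarantees is \emph{backward stability}: the answer is exactly right for some nearby matrix. This seems to be the wrong kind of guarantee. DP tolerates an arbitrary change to one record, whereas a backward error is a small change to all of them.

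In this work, we show that this guarantee is nevertheless enough, and we characterize the accuracy that privacy requires. Consider a real-valued mechanism with $N$ inputs (data and noise) and $\ell$ output bits, and code for it with backward error $r$. Theorem~\ref{thm:main} turns the code into a private implementation as soon as
\begin{equation}\label{eq:bits}
\log(1/r)\;\ge\;\log\Gamma+\min\{\ell,\ \log(1/\delta')\}+\log N+O(1).
\end{equation}
Here $\delta'\ge0$ is the increase in $\delta$ that we accept, $\varepsilon$ does not change, and the constant depends only on $\varepsilon$ and on how closely we wish to follow the original mechanism. The \emph{slice complexity} $\Gamma$ is a property of the mathematical mechanism and does not involve the code. We have $\log\Gamma=O(T^2)$ for every $T$-step program built from arithmetic, square roots, $\exp$, $\log$ and branches, and $\log\Gamma$ is logarithmic in the example above. The bound contains no Lipschitz constant, spectral gap or condition number, and it holds for every database.

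Theorem~\ref{thm:lower} shows that \eqref{eq:bits} is optimal up to an additive $O(\log(Nq))$ among all methods that make $q$ calls to the code. In particular, repetition cannot replace precision. Theorem~\ref{thm:posslp} explains why we assume stability. A polynomial-time implementation of every rational program exists exactly when $\mathsf{PosSLP}$, the sign problem for arithmetic circuits, is in $\mathsf{BPP}$.

\subsection{Differential Privacy Preliminaries}
A database $x\in\R^{n\times d}$ has $n$ records, and two databases are adjacent if they differ in one record. In bounds, $\log$ has base 2. Distance between distributions means total variation distance.

\begin{definition}[Differential Privacy]
A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\Pr[\M(x)\in S]\le e^{\varepsilon}\Pr[\M(x')\in S]+\delta$ for all adjacent $x,x'$ and all sets $S$. The case $\delta=0$ is called pure DP.
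\end{definition}

\begin{mech}[Exponential Mechanism \cite{MT}]\label{mech:exp}
Suppose that each utility $u(x,o)$ changes by at most 1 between adjacent databases. Draw independent standard Gumbel variables $Z_o$ and output $\argmax_o\,(Z_o-\varepsilon u(x,o)/2)$, breaking ties by index. Outcome $o$ has probability proportional to $e^{-\varepsilon u(x,o)/2}$, and the mechanism is $(\varepsilon,0)$-DP.
\end{mech}

Four lines of work on implementation are close to ours. First, there are exact samplers for particular mechanisms \cite{Ilvento,CKS,Haney}. They take the statistic as given, and Casacuberta, Shoemate, Vadhan and Wagaman \cite{CSVW} show that even computing a sum can violate its sensitivity bound. Second, Gazeau, Miller and Palamidessi \cite{GMP} bound the privacy loss of inexact additive noise, and Lin et al.\ \cite{Lin} repair approximate samplers by perturbing their output. Both need the computed output to be close to the ideal one, which fails at a discontinuity. Third, Balcer and Vadhan \cite{BV} obtain pure DP from any implementation that is close enough in distribution to a private mechanism. Their argument is our last step, and our contribution is to prove that closeness in general. Fourth, privacy wrappers \cite{LRSS} protect against entirely untrusted code, at the price of a number of calls exponential in $1/\varepsilon$.

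Perturbing an input so that floating point tests come out right is known in computational geometry as controlled perturbation \cite{HS}. See also the smoothed analysis of the real RAM in \cite{EHM}. Bounding the neighborhood of a set by counting components of its slices goes back to Vitushkin \cite{YC,ZK}. For algebraic sets and the uniform distribution on a ball, Basu and Lerario \cite{BL} prove a bound comparable to our Lemma~\ref{lem:tube}. We need product distributions, sets defined with $\exp$, and no constants exponential in $N$, so we give a direct proof.

\subsubsection*{Specifications and stable code.}
By \emph{standard noise} we mean a variable that is uniform on $[0,1]$, or standard Laplace, Gaussian, exponential or Gumbel. Each has a unimodal density bounded by 1. A function is \emph{tame} if it is definable in a fixed o-minimal expansion of the real field \cite{vdD}. We may take this to include everything definable by a first-order formula from real constants, $+$, $\times$, $<$ and $\exp$ \cite{Wilkie}. Roots, logarithms, eigenvalues and optimal values of definable optimization problems are then tame.

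\begin{definition}[Specification]
A \emph{specification} with $N=nd+m$ inputs consists of a vector $Z$ of $m$ independent standard noise variables, a tame function $H$ on $\R^N$ with finitely many values, and a function $F:\R^N\to\{0,1\}^\ell$ that depends on $v$ only through $H(v)$. Its mechanism is $\M(x)=F(x,Z)$.
\end{definition}

One may always take $H=F$. It is often convenient to let $H$ also record intermediate decisions that are never released. Real-valued outputs are rounded, as described in Section~\ref{sec:apps}. Write $Q_r(v)=\prod_i[v_i-r,v_i+r]$.

\begin{definition}[Stable code]
An input $v$ is \emph{$r$-ambiguous} if $H$ is not constant on $Q_r(v)$. Code $\tF$ is \emph{$r$-stable} if $\tF(v)=F(v)$ whenever $v$ is not $r$-ambiguous. It has \emph{backward error} $r$ if for every $v$ there is $v'\in Q_r(v)$ with $\tF(v)=F(v')$.
\end{definition}

Backward error $r$ implies $r$-stability. Stability is a discrete form of Bunch's weak stability \cite{Bunch}. On ambiguous inputs it permits any behavior, including malicious behavior.

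\section{Subverting Stable Implementations}\label{sec:attacks}
Stability alone gives no privacy, at any precision. Our first attack uses the truncated addition of \cite{Ilvento}, but places it in the utility function, where an exact sampler cannot help.

\begin{attack}[Shifted threshold]\label{attack:shift}
Records lie in $[-1,1]$, and the utilities of two outcomes are $k(x)$ and $n-k(x)$, where $k(x)=|\{i:x_i\ge0\}|$. The code first subtracts the maximum record $\bar x$ and then tests whether $\mathrm{fl}(x_i-\bar x)\ge-\bar x$, where $\mathrm{fl}$ rounds to $p$ significant bits. Its backward error is at most $2^{1-p}$. Let every record except Alice's equal $-2^{-p-1}$. If Alice's record is $-1$, the computed count is $0$. If it is $1$, then $\mathrm{fl}(x_i-1)=-1$ for all other records, and the computed count is $n$. An exact exponential mechanism now reveals Alice's record with probability at least $1-e^{-\varepsilon n/2}$.
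\end{attack}

Processing the output cannot repair this, since $0$ and $n$ are the correct counts for databases that a useful mechanism must tell apart. Rounding the input to a fixed grid does not work in general either.

\begin{attack}[Ties]
Put the threshold on a grid point. Let the code count records equal to the threshold exactly when Alice is present. Its backward error is arbitrarily small, and its sensitivity is the number of tied records.
\end{attack}

These attacks suggest moving the data off the boundary at random. A third attack shows that the damage from landing near a boundary must still be controlled.

\begin{attack}[Null events]\label{attack:null}
Take a private mechanism and add a uniform noise variable $z_0$. Let the specification output the database, suitably rounded, if $z_0$ equals one of $g$ evenly spaced points. This has probability zero, so the specification is still private. Code with backward error $r$ may treat every $z_0$ within $r$ of these points in the same way. It then releases the database with probability about $\min\{2rg,1\}$.
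\end{attack}

The required accuracy must therefore depend on how much boundary the specification has. For pure DP, rare errors must also be hidden.

\section{Implementing Mechanisms with Stable Code}
Our solution and its analysis have four parts.
\begin{enumerate}[leftmargin=*]
\item Slice complexity: we measure the boundary of a specification by one number, which can be bounded from its syntax.
\item Ambiguous inputs are rare: we bound the probability that a dithered input is ambiguous, uniformly over databases.
\item Keeping the privacy parameters: we draw the noise from finitely many bits and absorb the remaining error with no change in $\varepsilon$ or $\delta$.
\item Minimum precision: we prove that the resulting accuracy requirement is necessary.
\end{enumerate}

\subsection{Slice complexity}
A \emph{box} is a product of $N$ compact intervals, some of which may be single points. Its dimension is the number of intervals that are not single points. Let $c(Q)$ be the total number of connected components of the sets $Q\cap H^{-1}(a)$, over all values $a$ of $H$.

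\begin{definition}[Slice complexity]
The \emph{slice complexity} of a specification is the least $\Gamma\ge1$ such that $c(Q)\le\Gamma^{\dim Q}$ for every box $Q$.
\end{definition}

For tame $H$, the number $c(Q)$ is a bounded definable function of the endpoints of $Q$ \cite{vdD}. Hence $\Gamma$ is finite, and the integrands below are measurable. Classical component bounds give the following estimates.

\begin{proposition}\label{prop:gamma}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H$ is determined by the signs of $s\ge1$ polynomials of degree at most $\Delta\ge1$, then $\Gamma\le66s\Delta$.
\item If $H$ is the path taken by a $T$-step program with real constants, $+,-,\times,\div$ and tests ``$a>0$'', then $\log\Gamma\le2T+8$.
\item If the program may also use square roots, $\exp$ and $\log$, and $T\ge N$, then $\log\Gamma=O(T^2)$.
\item Suppose $T\ge N$ and $H$ has at most $2^T$ level sets, each defined over the real field by a formula of length and degree at most $T$ with $O(1)$ quantifier blocks. Then $\log\Gamma=\mathrm{poly}(T)$.
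\end{enumerate}
\end{proposition}
\noindent Programs are assumed to apply each operation only inside its domain. The proof appears in the Appendix.

\subsection{Ambiguous inputs are rare}
An error may move the input in any direction, and Attack~\ref{attack:null} shows that it can exploit sets of measure zero. We must therefore control the whole cube around a random point. We do so by counting its components.

\begin{lemma}\label{lem:tube}
Let $V$ have $N$ independent coordinates, each with a unimodal density bounded by $B$. For every $h>0$,
\[\E\,c(Q_h(V))\le(1+2hB\Gamma)^N.\]
Consequently, $V$ is $h$-ambiguous with probability at most $(1+2hB\Gamma)^N-1$.
\end{lemma}

The proof appears in the Appendix. Informally, cutting a box in two adds at most as many components as lie on the cut. Averaging over evenly spaced cuts shows that thickening one coordinate from a point to a window of length $2h$ multiplies the bound by $1+2hB\Gamma$. The leading term is exactly 1, which is why the dimension costs only $\log N$ bits in \eqref{eq:bits}.

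The noise coordinates already satisfy the hypothesis of the lemma. We make the data satisfy it too.

\begin{mech}[Dithered Mechanism]
Let $\rho\le1$ be a power of two, and let $W$ be uniform on $[-\frac12,\frac12]^{n\times d}$. The dithered mechanism is $\M_\rho(x)=F(x+\rho W,Z)$.
\end{mech}

\begin{lemma}\label{lem:dither}
If $\M$ is $(\varepsilon,\delta)$-DP on $\R^{n\times d}$, then so is $\M_\rho$.
\end{lemma}
\begin{proof}
For each fixed $W$, adjacent databases remain adjacent after adding $\rho W$. Average the privacy inequality over $W$.
\end{proof}
\noindent Ilvento's analysis of randomized rounding fixes the randomness in the same way. Any accuracy guarantee for $\M$ holds for $\M_\rho$ with respect to a database within $\rho/2$ of $x$ in every entry.

\subsection{Keeping the privacy parameters}
A finite machine cannot draw $W$ and $Z$, but it can draw nearby values.

\begin{lemma}\label{lem:sample}
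Let $0<\tau\le1$ and $0<r\le\tau/(16N)$. From a fixed number $O(N\log(1/r))$ of fair bits, in time $\mathrm{poly}(N,\log(1/r))$, one can compute a dyadic vector $(\widetilde W,\widetilde Z)$ that can be coupled with $(W,Z)$ so that all coordinates agree to within $r$, except with probability $\tau/2$. Its entries have $O(\log(1/r))$ bits and magnitude $O(\log(1/r))$.
\end{lemma}
\noindent The proof appears in the Appendix. The next lemma is the mixing argument of \cite{BV}, in a form that also covers $\delta>0$.

\begin{lemma}\label{lem:mix}
Suppose that on every database, $\A_0$ is within distance $\tau$ of an $(\varepsilon,\delta)$-DP mechanism with outputs in $\{0,1\}^\ell$. Let $\A$ output a uniform string with probability $\gamma$, and otherwise run $\A_0$. Then $\A$ is $(\varepsilon,\delta+(1+e^\varepsilon)\tau)$-DP. If $\tau\le\gamma2^{-\ell}\tanh(\varepsilon/2)$, then $\A$ is $(\varepsilon,\delta)$-DP.
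\end{lemma}
\begin{proof}
For adjacent $x,x'$ we have $\Pr[\A_0(x)\in S]-e^\varepsilon\Pr[\A_0(x')\in S]\le\delta+(1+e^\varepsilon)\tau$. Hence, for nonempty $S$,
\[\Pr[\A(x)\in S]-e^\varepsilon\Pr[\A(x')\in S]\le\delta+(1+e^\varepsilon)\tau-(e^\varepsilon-1)\gamma2^{-\ell}.\qedhere\]
\end{proof}

\subsection{Putting it all together}
Algorithm~\ref{alg:main} is the complete implementation. Stability is needed only on the inputs that it can produce, which are bounded when the data lie in a bounded public range.

\begin{algorithm}[htbp]
\caption{Private implementation from stable code}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textit{\textbf{Inputs}: code $\tF$, public dyadic parameters $r,\tau,\rho,\gamma$, and a database $x$ with dyadic entries.}
\State Draw $(\widetilde W,\widetilde Z)$ as in Lemma~\ref{lem:sample}
\State $\widetilde V\gets(x+\rho\widetilde W,\widetilde Z)$ \Comment{Exact fixed-point addition.}
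\State $o\gets\tF(\widetilde V)$ \Comment{Use $0^\ell$ if the code raises an error.}
\State Draw $o'$ uniformly from $\{0,1\}^\ell$
\State \textbf{return} $o'$ with probability $\gamma$, and $o$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a specification with slice complexity at most $\Gamma$ whose mechanism $\M$ is $(\varepsilon,\delta)$-DP on $\R^{n\times d}$. Let $0<\tau\le1$, $0\le\gamma<1$, and let $\tF$ be $r$-stable with
\[0<r\le\frac{\rho\,\tau}{16N\Gamma}.\]
Then Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On every database $x$, its output is within distance $\tau+\gamma$ of $\M_\rho(x)$.
\item It is $(\varepsilon,\delta+(1+e^\varepsilon)\tau)$-DP.
\item If $\tau\le\gamma2^{-\ell}\tanh(\varepsilon/2)$, it is $(\varepsilon,\delta)$-DP.
\end{enumerate}
\end{theorem}
\begin{proof}
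Fix $x$ and let $V=(x+\rho W,Z)$. Its coordinates are independent, with unimodal densities bounded by $1/\rho$. By Lemma~\ref{lem:tube}, $V$ is $2r$-ambiguous with probability at most
\[(1+4r\Gamma/\rho)^N-1\le e^{\tau/4}-1\le\tau/2.\]
By Lemma~\ref{lem:sample}, $\widetilde V\in Q_r(V)$ except with probability $\tau/2$. Outside these two events, $H$ is constant on $Q_{2r}(V)\supseteq Q_r(\widetilde V)$, so $\tF(\widetilde V)=F(\widetilde V)=F(V)$. Thus $o$ is within distance $\tau$ of $\M_\rho(x)$. This gives (a), and Lemmas~\ref{lem:dither} and~\ref{lem:mix} give (b) and (c).
\end{proof}

The better of (b) and (c) gives \eqref{eq:bits}. Halving $\rho$ or $\gamma$ costs one more bit, so both may be exponentially small. By Proposition~\ref{prop:gamma}, if a polynomial-time real-valued program has code that achieves stability $r$ in time polynomial in the input size and $\log(1/r)$, then it has a worst-case polynomial-time implementation with the same privacy parameters.

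\subsubsection*{Timing Channels}
Algorithm~\ref{alg:main} has no rejection loop. It draws a fixed number of bits and calls the code once, at an accuracy chosen before seeing the data. If it is padded to its worst-case number of steps, then its step count and its use of randomness reveal nothing. We do not address timing differences between individual hardware instructions.

\subsection{Determining the minimum precision}
One might hope to use less accurate code by calling it many times, at different databases and noise values, and comparing the answers. This does not help, even if we accept a larger $\varepsilon$ and a constant error in the output distribution.

\begin{theorem}\label{thm:lower}
Let $n\ge16$, $\ell\ge2n$ and $\Gamma\ge2n+3$ be integers, and let $r>0$. There is a family of $(\ln2,0)$-DP specifications with $n$ records, $N=O(n\ell)$ inputs, $\ell$ output bits and slice complexity at most $\Gamma$, each paired with code of backward error $r$, with the following property.

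Let $\A$ be any algorithm that accesses the pair only through at most $2^{n/4}$ calls to the code. Suppose that for every pair in the family, $\A$ is $(\varepsilon,\delta')$-DP and is within distance $1/4$ of $\M(x)$ on every database $x$ with entries in $\{0,1\}$. Then
\[\min\{r\Gamma,1\}\le27n^2\left(\delta'+e^\varepsilon2^{\,n+4-\ell}\right).\]
\end{theorem}

For $q$ calls, take $n=\max\{16,\lceil4\log q\rceil\}$. Whenever the right side is less than 1, we obtain
\[\log(1/r)\ge\log\Gamma+\min\{\ell,\log(1/\delta')\}-O(1+\varepsilon+\log q).\]
In this family $\M_{1/2}(x)$ and $\M(x)$ have the same distribution on $0/1$ databases, so the bound matches Theorem~\ref{thm:main}. For pure DP, each output bit really does cost one bit of accuracy.

The proof appears in the Appendix. Each possible record has a set of marked outcomes, which the specification produces whether or not that record is present. When the record is absent, its marked outcomes come from slivers of the noise space, and the code rounds the slivers away. A caller cannot tell marked outcomes from unmarked ones, so it sometimes releases one. The use of marked outputs is in the spirit of the tracing arguments of \cite{DNRRV}.

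\section{Applications}\label{sec:apps}

\subsubsection*{Sources of Stability}
Whole programs are seldom backward stable, even when their subroutines are. The weaker definition that we use is easier to establish. All functions in the next proposition are assumed tame.

\begin{proposition}\label{prop:sources}
Each of the following gives $r$-stable code.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Real outputs.} Let $G:\R^N\to\R^k$, let $P$ be a nonzero polynomial, and let $\Lambda$ be a power of two. Suppose that whenever $P$ has no zero in $Q_r(v)$, we have $\|\widetilde G(v)-G(v')\|_\infty\le r\Lambda$ for some $v'\in Q_r(v)$. With $k$ new uniform noise variables $w$, let $F(v,w)$ be $\lfloor G(v)/\Lambda+w\rfloor$, clamped to a finite range, and let $H=(F,\operatorname{sign}P)$. The code rounds $\widetilde G(v)$ in the same way.
\item \emph{Many calls.} A program with exact discrete control makes a bounded number of adaptive calls to finite-valued functions of $v$, each with its own $r$-stable code (for $H$ equal to that function). Let $H$ be the sequence of exact answers.
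\item \emph{Noisy iteration.} Let $s_0=\sigma z_0$ and $s_t=G_t(s_{t-1},x)+\sigma z_t$, and let $F$ be an exactly evaluated function of $s_K$. The code computes $\tilde s_0=\sigma z_0+e'_0$ and $\tilde s_t=G_t(\tilde s_{t-1}+e_{t-1},x)+\sigma z_t+e'_t$, where every entry of every error is at most $r\sigma/2$ in absolute value.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $H$ is constant on $Q_r(v,w)$, then $P$ has no zero in $Q_r(v)$, since it cannot vanish on a whole cube. The code outputs $F(v',w')$, where $w'=w+(\widetilde G(v)-G(v'))/\Lambda$ is within $r$ of $w$.
(b) If $H$ is constant on $Q_r(v)$, then so is each function called along the exact run. By induction, every computed answer is correct.
(c) Set $e_K=0$. Then $\tilde s_t+e_t$ is the exact trajectory for the noise $z_t+(e_t+e'_t)/\sigma$.
\end{proof}

Part (a) is Ilvento's randomized rounding, used here to turn a forward error into a backward error. With $P$ a determinant, it covers linear solvers whose error grows near singular matrices. Part (b) lets each call have a different backward error. Part (c) holds even if the iteration is chaotic and its privacy proof relies on hiding the intermediate states.

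\subsubsection*{The Exponential Mechanism with an Inexact Utility}
Let $R(x)$ be the least rank of a matrix within distance $\theta$ of $x$, in the spectral or the nuclear norm, where $\theta>0$ is a floating point number. Changing a row is a rank-one update, so $u(x,o)=|R(x)-o|$ has sensitivity 1 for $o\in\{0,\dots,d\}$. Take Mechanism~\ref{mech:exp} with $\varepsilon\le1$ and $H=F$, and let the data lie in $[-1,1]$.

A standard singular value routine at precision $p$ returns the exact singular values of a matrix within $\mathrm{poly}(n,d)2^{-p}$ of its input \cite{GVL}. Compute $R$ exactly from these values. Rounding errors in $Z_o-\varepsilon u/2$ can be charged to $Z_o$. The code therefore has backward error $\mathrm{poly}(n,d,p)2^{-p}$.

For the spectral norm, $R(x)$ is the number of positive roots of the real-rooted polynomial $\det((t+\theta^2)I-x^\top x)$. By Descartes' rule, the signs of its coefficients determine this number. The winner is then determined by the signs of $z_o-z_{o'}-j\varepsilon/2$ for integers $|j|\le d$. Proposition~\ref{prop:gamma}(a) gives $\Gamma=O(d^4)$. Hence the unmodified routine yields pure $\varepsilon$-DP at precision
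\[p=O\!\left(\log\frac{nd}{\rho\gamma\varepsilon}\right).\]

For the nuclear norm, the level sets have short existential definitions that quantify over a singular value decomposition. By Proposition~\ref{prop:gamma}(d), polynomial precision suffices. Here no polynomial-time exact implementation is known. Indeed, if the columns of $x$ have disjoint supports, deciding whether $R(x)=0$ compares a sum of square roots with $\theta$, a problem not known to be in polynomial time \cite{ABKM}.

\subsubsection*{Programs Without a Stability Guarantee}
A \emph{rational mechanism} is a polynomial-time real-valued program with constants $0,1$, operations $+,-,\times,\div$, sign tests and standard noise. Its database is a string of $L$ bits, and its output is a bit string whose length depends only on $L$. We say that it \emph{compiles} if a probabilistic Turing machine, given $x$ and $k$, runs in worst-case time $\mathrm{poly}(L,k)$, is within distance $2^{-k}$ of $\M(x)$, and is $(\varepsilon,\delta)$-DP whenever $\M$ is and $\varepsilon\ge2^{-k}$.

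The problem $\mathsf{PosSLP}$ asks whether the integer computed from $1$ by a given circuit over $+,-,\times$ is positive. It captures deterministic rational computation \cite{ABKM}, and real randomness is known to be replaceable by coins for bounded-error decisions \cite{Koiran}. Our lemmas give the corresponding statement for privacy.

\begin{theorem}\label{thm:posslp}
Every rational mechanism compiles if and only if $\mathsf{PosSLP}\in\mathsf{BPP}$. Unconditionally, a rational mechanism compiles if it can be evaluated exactly on $b$-bit noise values in time $\mathrm{poly}(L,b)$.
\end{theorem}
\noindent The proof appears in the Appendix.

\section{Discussion and future work}
Exact arithmetic is not required for a private implementation. A privacy proof over the reals and an error analysis of the code can be carried out separately, and Theorem~\ref{thm:main} combines them with no loss in $\varepsilon$ or $\delta$. Theorem~\ref{thm:lower} shows that the accuracy it asks for is essentially the least possible for a black-box method.

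The results have three limits. Stability is a hypothesis that the curator must establish, since Algorithm~\ref{alg:main} does not test it. The output follows the dithered mechanism, which can differ substantially from $\M(x)$ when many records sit on a decision boundary. Finally, the specifications in Theorem~\ref{thm:lower} contain large random tables, and a method that inspects a particular mechanism may need fewer bits. Natural next steps are sharper bounds on $\Gamma$ for common mechanisms, and conditions under which pure DP can avoid the term $\ell$.

\appendix
\section{Appendix}
\subsection{Additional Proofs}

\subsubsection*{Slice complexity}
\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
(a) By \cite{BPR05}, the sign conditions of $s'$ polynomials of degree at most $\Delta$ on $\R^k$ have at most $\sum_{j\le k}\binom{s'}{j}4^j\Delta(2\Delta-1)^{k-1}$ connected components in total. For a box $Q$ of dimension $k\ge1$, restrict the polynomials to its affine span and add the $2k$ linear functions that bound it. Each level set in $Q$ is a union of the resulting components. Therefore
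\[c(Q)\le(8\Delta)^k\sum_{j\le k}\binom{s+2k}{j}\le(8\Delta)^k\left(\frac{e(s+2k)}{k}\right)^k\le(66s\Delta)^k.\]

(b) The computation tree has fewer than $2^T$ tests. On the inputs that reach a given test, the tested value is a quotient of polynomials of degree at most $2^T$, with nonzero denominator. Its sign is the sign of their product. Apply (a) with $s=2^T$ and $\Delta=2^{T+1}$.

(c) We use Khovanskii's bound \cite{Khovanskii,GV}: the common zero set in $\R^k$ of finitely many polynomials of degree at most 3 in the coordinates and their exponentials has $2^{O(k^2)}$ connected components. Fix a box and one of the at most $2^T$ paths. Introduce a variable for each intermediate value. Write division, square roots and logarithms through their inverse operations, with the appropriate sign conditions. Using a fresh variable $w$ each time, write $a\ge0$ as $a=w^2$, write $a>0$ as $aw^2=1$, and write $a\ne0$ as $aw=1$. The inputs in the box that follow the path form the projection of such a zero set with $k=O(T)$. Projection does not increase the number of components, so $c(Q)\le2^{O(T^2)}$.

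(d) By quantifier elimination \cite{BPR96}, each such formula is equivalent to a quantifier-free formula with $2^{\mathrm{poly}(T)}$ polynomials of degree $2^{\mathrm{poly}(T)}$. Apply (a) to all of them together.
\end{proof}

\subsubsection*{Ambiguous inputs}
\begin{proof}[Proof of Lemma~\ref{lem:tube}]
We first analyze one cut, then average over cuts in one coordinate, and finally treat all coordinates. In the first two parts, all sides of the box but one are fixed, and $c(I)$ denotes the count when the remaining side is $I$.

\textit{One cut.} We claim that for $a<t<b$,
\begin{equation}\label{eq:cut}
c([a,t])+c([t,b])\le c([a,b])+c(\{t\}).
\end{equation}
Fix a level set. Let $X$ be its intersection with the whole box, and let $X_1,X_2$ be its intersections with the two closed halves. Form a bipartite multigraph whose vertices are the components of $X_1$ and of $X_2$. Each component of $X_1\cap X_2$ is an edge joining the two vertices that contain it.

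Every vertex is a closed subset of $X$. Vertices in different components of the graph are disjoint sets. The components of the graph therefore partition $X$ into finitely many nonempty closed sets, so $X$ has at least as many components as the graph. The graph has at least as many components as vertices minus edges. Summing over level sets gives \eqref{eq:cut}.

\textit{One coordinate.} Let $L$ be a bounded interval and let $s\in[0,2h)$. The windows $[t-h,t+h]$ with $t\in L\cap(s+2h\mathbb Z)$ tile a compact interval $J(L,s)$. If there are no such windows, put $c(J(L,s))=0$. The shared endpoints of these windows lie in $L\cap(s+h+2h\mathbb Z)$. Repeated use of \eqref{eq:cut} gives
\[\sum_{t\in L\cap(s+2h\mathbb Z)}c([t-h,t+h])\le c(J(L,s))+\sum_{t\in L\cap(s+h+2h\mathbb Z)}c(\{t\}).\]
Integrating over $s$,
\[\int_Lc([t-h,t+h])\,dt\le\int_0^{2h}c(J(L,s))\,ds+\int_Lc(\{t\})\,dt.\]
Let $f$ be the density of $V_j$. By unimodality, $L_y=\{t:f(t)>y\}$ is a bounded interval, possibly empty, for each $y>0$. Also $f=\int_0^B\mathbf 1_{L_y}\,dy$. Integrating over $y$ gives
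\begin{equation}\label{eq:one}
\E\,c([V_j-h,V_j+h])\le\int_0^B\!\!\int_0^{2h}c(J(L_y,s))\,ds\,dy+\E\,c(\{V_j\}).
\end{equation}

\textit{All coordinates.} We prove by induction on $j$ that for all fixed compact intervals $I_{j+1},\dots,I_N$, of which $k$ are not single points,
\[\E\,c\Big(\prod_{i\le j}[V_i-h,V_i+h]\times\prod_{i>j}I_i\Big)\le\Gamma^k(1+2hB\Gamma)^j.\]
For $j=0$ this is the definition of $\Gamma$. For $j\ge1$, condition on $V_1,\dots,V_{j-1}$ and apply \eqref{eq:one}. Then average over these variables, which are independent of $V_j$. The intervals $J(L_y,s)$ do not depend on them, so the induction hypothesis bounds the first term by $2hB\,\Gamma^{k+1}(1+2hB\Gamma)^{j-1}$. It bounds the second by $\Gamma^k(1+2hB\Gamma)^{j-1}$. Their sum is the required bound.

The case $j=N$ is the first claim. The second follows because $c(Q_h(V))$ is always at least 1, and is at least 2 when $V$ is $h$-ambiguous.
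\end{proof}

\subsubsection*{Finite sampling}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Write one coordinate of $(W,Z)$ as $Y=\Phi^{-1}(U)$, where $\Phi$ is its distribution function and $U$ is uniform. The first $b$ bits of $U$ determine an interval of length $2^{-b}$. Output $\Phi^{-1}$ at its midpoint, computed to within $r/2$. For our distributions this takes polynomial time, and the result has magnitude $O(b)$.

Each of these distributions has $\E|Y|\le2$. So with $K=8N/\tau$, we have $\Pr[|Y|>K]\le\tau/(4N)$. Since $\Phi^{-1}$ is monotone, at most $4K/r+2$ of the intervals both meet $\{|\Phi^{-1}|\le K\}$ and have $\Phi^{-1}$ vary on them by more than $r/2$. Choose $b$ so that $(4K/r+2)2^{-b}\le\tau/(4N)$. As $r\le\tau/(16N)$, some $b=O(\log(1/r))$ suffices. The output is then within $r$ of $Y$ except with probability $\tau/(2N)$. A union bound over the coordinates finishes the proof.
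\end{proof}

\subsubsection*{Minimum precision}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda=n+1$, $q=2^{n/4}$, $\bot=0^\ell$ and $G=\lfloor(\Gamma-1)/(2\lambda)\rfloor$. Then $G\ge1$ and $G\ge\Gamma/(5\lambda)$. Let $\mu$ be the largest multiple of $2^{-\ell}$ that is at most $\min\{rG,1/(2\lambda)\}$, so that
\begin{equation}\label{eq:mu}
\mu\ge\frac{\min\{r\Gamma,1\}}{5\lambda}-2^{-\ell}.
\end{equation}
If $\mu=0$, the conclusion follows from \eqref{eq:mu}. Assume $\mu>0$.

\textit{The family.} For $0\le k<\lambda G$, the $k$th \emph{sliver} is the interval $[\frac{k}{\lambda G},\frac{k}{\lambda G}+\frac{\mu}{G})$. Let $\alpha:\R\to\{0,\dots,\lambda\}$ equal $1+(k\bmod\lambda)$ on the $k$th sliver, and $0$ off the slivers. The slivers have width at most $r$ and are separated by gaps. Each nonzero value of $\alpha$ is taken on a subset of $[0,1]$ of measure $\mu$. Also fix $\beta:\{0,1\}^\ell\to\{0,\dots,\lambda\}$ taking each nonzero value on a $\mu$ fraction of strings.

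A member of the family is described by the following objects:
\begin{itemize}[leftmargin=*]
\item distinct \emph{tokens} $t_1,\dots,t_\lambda\in\{0,1\}^\ell$;
\item a permutation $\pi_y$ of $\{0,1\}^{\ell+2\lambda}$ for every $y\in\{0,1\}^{n\times\ell}$;
\item a function $\nu:\{0,\dots,\lambda\}\times\{0,1\}^\lambda\to\{0,1\}^\ell\setminus\{\bot\}$.
\end{itemize}
Records lie in $\R^\ell$. The noise consists of $z_0$ and $\ell+2\lambda$ further variables, all uniform on $[0,1]$. Threshold every coordinate except $z_0$ at $1/2$. This turns the database into a binary matrix $y$ and the further noise into a string $w$. Write $\pi_y(w)=(a,b,g)$, where $a$ has $\ell$ bits, $b$ has $\lambda$ bits, and $g$ is read as an integer in $[0,2^\lambda)$. Let $P(y)=\{j:t_j\text{ is a row of }y\}$, and set
\[\kappa=\begin{cases}\beta(a)&\text{if }\alpha(z_0)=0\text{ and }\beta(a)\in P(y),\\ \alpha(z_0)&\text{if }\beta(a)=0\text{ and }\alpha(z_0)\notin P(y),\\ 0&\text{otherwise.}\end{cases}\]
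The specification $H=F$ outputs $\nu(\kappa,b)$ if $g<2^{|P(y)|}$, and $\bot$ otherwise. The code $\tF$ does the same with $\alpha(z_0)$ replaced by $0$.

\textit{The family satisfies the hypotheses.} Moving $z_0$ to the right endpoint of its sliver shows that the code has backward error $r$. The function $F$ is constant on the cells of a product partition with at most $2\lambda G+1\le\Gamma$ intervals in each coordinate. So it is tame and has slice complexity at most $\Gamma$.

Under the ideal noise, $z_0,a,b,g$ are independent and uniform. Every $j\ge1$ has $\Pr[\kappa=j]=\mu(1-\lambda\mu)$, whether or not $j\in P(y)$. Thus $(\kappa,b)$ is independent of $g$, and its distribution does not depend on the database. The output is therefore a post-processing of one bit, which equals 1 with probability $2^{|P(y)|-\lambda}\le1/2$. Changing a record changes $|P(y)|$ by at most 1, so the mechanism is $(\ln2,0)$-DP.

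\textit{The experiment.} Choose the tokens, the permutations and $\nu$ independently and uniformly, subject to the tokens being distinct. All probabilities below include this choice. Let $x=(t_1,\dots,t_n)$. For $j\le n$, let $x^{(j)}$ be $x$ with $t_j$ replaced by $t_\lambda$, and let $S_j=\{\nu(j,b):b\in\{0,1\}^\lambda\}$. Privacy holds for every member of the family, so
\begin{equation}\label{eq:dp}
\Pr[\A(x)\in S_j]\le e^\varepsilon\Pr[\A(x^{(j)})\in S_j]+\delta'.
\end{equation}
The answer to a call depends only on $(y,w)$. We may assume that $\A$ never repeats such a pair.

\textit{Marks of absent records are not output.} Run $\A(x^{(j)})$ with modified code that deletes $j$ from every $P(y)$. This run is independent of $\nu(j,\cdot)$. Given the other tokens, it is also independent of $t_j$, which is uniform over $2^\ell-n$ strings. It agrees with the real run unless one of the at most $qn$ rows it submits equals $t_j$. Hence
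\begin{equation}\label{eq:absent}
\Pr[\A(x^{(j)})\in S_j]\le\frac{qn}{2^\ell-n}+\frac{2^\lambda}{2^\ell-1}\le2^{\,n+3-\ell}.
\end{equation}

\textit{The algorithm must pass on an answer.} Now run $\A(x)$. Write $(y_k,w_k)$ for its $k$th call and $(a_k,b_k,g_k)=\pi_{y_k}(w_k)$. Since $|P(x)|=n$, the output of $\M(x)$ lies in the range of $\nu$ with probability $1/2$. So the output of $\A(x)$ does with probability at least $1/4$.

Given the past, each new triple is uniform over the unused values of its permutation, which are at least half of all triples. The values of $\nu$ at arguments not yet used for an answer remain uniform. This bounds the probabilities of three events:
\begin{enumerate}[leftmargin=*]
\item Two calls have the same $b_k$: at most $q^22^{-\lambda}$.
\item A call with $P(y_k)\subseteq\{\lambda\}$ has an answer other than $\bot$: at most $4q2^{-\lambda}$.
\item The output lies in the range of $\nu$ but was not an answer: at most $(\lambda+1)2^\lambda/(2^\ell-1)$.
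\end{enumerate}
For $n\ge16$ and $\ell\ge2n$, these sum to less than $1/20$. Let $E$ be the event that the $b_k$ are distinct, and that the output is not $\bot$ and equals the answer to a call with $P(y_k)\cap\{1,\dots,n\}\ne\emptyset$. We have shown that $\Pr[E]\ge1/5$.

\textit{That answer is sometimes marked.} Define the \emph{trace} to consist of the tokens, the coins of $\A$, and all the calls, answers, $b_k$ and $g_k$. It omits the $a_k$, and it determines the output and the event $E$. Fix a trace in which the $b_k$ are distinct. We claim that all sequences $(a_k)$ are equally likely to accompany it. The triples are distinct for every such sequence, so the permutations take the prescribed values with the same probability. Whether an answer is $\bot$ does not depend on $a_k$. The other answers are values of $\nu$ at distinct arguments, so they too take the prescribed values with the same probability. Finally, each call is determined by the tokens, the coins and the earlier answers. This proves the claim.

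Given a trace in $E$, take the first call $k$ that witnesses $E$. Since $a_k$ is uniform, with probability at least $\mu$ the value $j=\beta(a_k)$ lies in $P(y_k)\cap\{1,\dots,n\}$. In that case the output is $\nu(j,b_k)\in S_j$. Together with \eqref{eq:dp} and \eqref{eq:absent}, this gives
\[\frac{\mu}{5}\le\sum_{j=1}^n\Pr[\A(x)\in S_j]\le n\left(\delta'+e^\varepsilon2^{\,n+3-\ell}\right).\]
Substituting \eqref{eq:mu} and using $25n\lambda\le27n^2$ proves the theorem.
\end{proof}

\subsubsection*{Programs without a stability guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:posslp}]
Let the mechanism run for $T$ steps and output $\ell\le T$ bits. Draw $T$ noise variables of each of the five kinds in advance. For a fixed database, let $H$ be the path of the program as a function of these $N=5T$ variables. Proposition~\ref{prop:gamma}(b) gives $\log\Gamma\le2T+8$. Set $\gamma=2^{-k-1}$, and let $\tau$ be the largest power of two with $2\tau\le\gamma2^{-\ell}\tanh(2^{-k-1})$.

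Exact evaluation is $r$-stable for every $r$. Apply the proof of Theorem~\ref{thm:main} to the noise coordinates alone, with no dither. It shows that exact evaluation on noise values of $b=O(T+k)$ bits is within distance $\tau$ of $\M(x)$. If this evaluation takes polynomial time, then mixing with probability $\gamma$ proves the second claim, by Lemma~\ref{lem:mix}.

In general, store each register as a pair of division-free circuits for its numerator and denominator. These have polynomial size, and each test takes a constant number of $\mathsf{PosSLP}$ queries. If $\mathsf{PosSLP}\in\mathsf{BPP}$, amplify so that all queries are answered correctly except with probability $\tau$. The output is then within distance $2\tau$ of $\M(x)$. After mixing, it is within $2\tau+\gamma\le2^{-k}$, and Lemma~\ref{lem:mix} gives privacy for every $\varepsilon\ge2^{-k}$.

Conversely, consider the rational mechanism that reads each of 20 records as an arithmetic circuit, counts those with positive value, adds standard Laplace noise, and reports whether the result exceeds 10. It is $(1,0)$-DP. On 20 copies of a $\mathsf{PosSLP}$ instance, it gives the correct answer except with probability $e^{-10}/2$. If it compiles, taking $k=3$ gives a $\mathsf{BPP}$ algorithm for $\mathsf{PosSLP}$.
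\end{proof}

\end{document}
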